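# Nonlinear Schrödinger channel with true white noise on the whole time axis. Conditional probability and mutual information for pulses received up to a constant phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the nonlinear Schrödinger equation (NLSE) with additive noise, white in both distance and time, defines a channel on the whole time axis when the output is observed up to one constant phase. The dispersion must be nonzero. Its sign, the Kerr coefficient, the noise level and the length are arbitrary. We start from the usual regularization with bandwidth $W'$ and period $T$ and send both to infinity, keeping $T$ between $W'/2$ and a fixed power of $W'$ in dimensionless units. For every input with smooth, compactly supported spectrum, the conditional probability converges in total variation. The limit is a Markov evolution independent of the sequence of cutoffs, and the nonlinearity survives in it. The mutual information converges for inputs of finite mean energy built from finitely many such pulses.

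## I. Introduction

Information theory [1] describes a noisy channel by the conditional probability $P[Y|X]$ of the output $Y$ given the input $X$. This probability determines the mutual information

$$I=\mathbb E\log\frac{P[Y|X]}{P_{out}[Y]},\qquad P_{out}[Y]=\mathbb E_XP[Y|X],\tag{1}$$

and through it the capacity. The standard model of an amplified optical fibre [2] is

$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad \mathbb E\,\eta(z,t)\bar\eta(z',t')=Q\,\delta(z-z')\delta(t-t'),\tag{2}$$

with $t\in\mathbb R$, $\psi(0)=X$ and $\psi(L)=Y$. White noise has infinite power, so the cubic term in (2) is undefined. Calculations therefore use a finite bandwidth $W'$ and a finite time window $T$.

Terekhov, Reznichenko and Turitsyn [3] expanded the regularized $P[Y|X]$ in $\gamma$ at large signal-to-noise ratio (SNR), using the path integral of Ref. [4]. One of their first-order coefficients is proportional to the auxiliary bandwidth $W'$. In Ref. [5] they pass to infinite $W'$ after extracting the leading order in the noise. The capacity bound of Ref. [6] also concerns a discretized equation. At fixed $Q$, however, the noise power $QLW'/2\pi$ eventually exceeds any signal power. These works thus leave open whether (2) defines a channel at all.

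Equation (2) is known to be solvable for sufficiently regular noise [7]. On the circle, Forlano, Oh and Wang [8] constructed local solutions of a renormalized equation for almost white noise and left the critical white case open. A recent preprint [9] treats the unforced defocusing equation on the circle with white-noise initial data. On the line, white-noise data for the unforced Korteweg–de Vries equation were handled through integrability [10].

In this work we remove both cutoffs from (2), for band-limited pulses observed up to a constant phase and with $T$ polynomially related to $W'$. We use neither integrability nor a small parameter. The line presents a specific obstacle: cross-phase modulation by remote frequencies diverges logarithmically. We show that this divergence cancels for phase-invariant observables.

Several tools are borrowed. Truncations preserve white noise of growing variance [8], by the conservation laws also used in [6]. Fock-space analysis of singular generators goes back to [11], and the rough-path view of the interaction picture to [12]. Our estimate near $z=0$ adapts [13]. The rotation argument in Lemma 4 adapts Kane's [14].

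Section II defines the model and states the theorem. Section III derives the theorem from two estimates, which are proved in the Supplementary Materials.

## II. The channel model and its conditional probability

Let $\beta\ne0$ and $Q>0$. After rescaling $t$ and $\psi$, and conjugating if necessary, we have $\beta=1/2$, $Q=1$ and $\gamma\in\mathbb R$. Put $N=W'/2$. We always assume

$$N\le T\le N^\alpha\tag{3}$$

for some fixed $\alpha\ge1$. With $L$ as the unit of length, the left inequality reads $T\ge|\beta|LW'$ in physical units. It asks that the window be as long as the dispersive spreading, up to a constant.

Let $e_\omega=T^{-1/2}e^{i\omega t}\mathbf 1_{|t|<T/2}$ for $\omega\in(2\pi/T)\mathbb Z$. The regularized channel has the $M'$ modes with $|\omega|\le N$:

$$d\psi_\omega=\frac{i\omega^2}{2}\psi_\omega\,dz+\frac{i\gamma}{T}\sum_{k,l}\psi_{\omega+k}\bar\psi_{\omega+k+l}\psi_{\omega+l}\,dz+d\eta_\omega.\tag{4}$$

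All four frequencies lie in the band. The $\eta_\omega$ are independent complex Brownian motions with $\mathbb E|\eta_\omega(z)|^2=z$.

A *pulse* is a function $X$ whose Fourier transform $\hat X$ belongs to $C_c^\infty(\mathbb R)$. We set $\psi_\omega(0)=T^{-1/2}\hat X(\omega)$ and $X^T=\sum\psi_\omega(0)e_\omega$. The norm $\|X^T-X\|_{L^2(\mathbb R)}$ is *negligible*, which will mean $O(N^{-a})$ for every $a$.

Remove the dispersion, a deterministic phase and the noise amplitude by writing

$$\psi_\omega=\sqrt z\,\exp\big(i\omega^2z/2+i\gamma z^2M'/T\big)V_\omega.$$

Let $\mu$ be the law of complex white noise $v$ on $\mathbb R$. The coordinates $v_\omega=\langle e_\omega,v\rangle$ are independent standard complex Gaussians. We write $\|\cdot\|_q$ for the $L^q(\mu)$ norm and omit $q=2$. Colons denote Wick products, and $\mathcal N$ multiplies a Wick polynomial of degree $j$ by $j$ [15]. Define

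$$H_z=\frac{\gamma z}{2T}\sum_{\omega,k,l}e^{-iklz}:\!v_{\omega+k}\bar v_{\omega+k+l}v_{\omega+l}\bar v_\omega\!:,\qquad
\mathcal G_F=i\sum_\omega\Big(\frac{\partial F}{\partial\bar v_\omega}\frac{\partial}{\partial v_\omega}-\frac{\partial F}{\partial v_\omega}\frac{\partial}{\partial\bar v_\omega}\Big),\tag{5}$$

with the first sum restricted to the band. Then $V$ has generator $-\mathcal N/2z+\mathcal G_{H_z}$. To put all regularizations on one space, we complete $V$ in the remaining directions of $L^2(\mathbb R)$ by independent stationary noise with generator $-\mathcal N/2z$. This does not change (1).

The Hamiltonian flow preserves volume and the energy $\mathcal E=\sum_{|\omega|\le N}|v_\omega|^2$, so it preserves $\mu$. Densities relative to $\mu$ therefore evolve by Markov operators $U^{N,T}(z,s)$ that preserve $\mu$, according to

$$\partial_zf_z=\mathcal L_zf_z,\qquad \mathcal L_z=-\mathcal N/2z-\mathcal G_{H_z}.\tag{6}$$

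The terms of the perturbation series for (6) are $I_0=1$ and $I_{j+1}(z,s)=\int_s^z\mathcal L_rI_j(r,s)\,dr$.

The derivation $\mathcal G_{H_z}$ drops out of the derivative of every $L^q$ norm. To justify this, first multiply it by a compactly supported function of $\mathcal E$. The energy estimate and Gross's proof of hypercontractivity [16] then apply as for $\gamma=0$ and give

$$\int_s^z\|\mathcal N^{1/2}f_r\|^2\frac{dr}{r}\le\|f_s\|^2,\qquad \|f_z\|_q\le\|f_s\|_p\quad\text{if }\ \frac{q-1}{p-1}=\frac zs,\ p>1.\tag{7}$$

Let $\rho_z^{N,T}$ be the density of $V_z$. For the linear channel it is $\rho_z^{\rm lin}[X^T]$, where

$$\rho_z^{\rm lin}[X]=\exp\big(2z^{-1/2}\,\mathrm{Re}\langle X,v\rangle-\|X\|^2/z\big).$$

At fixed $N,T$, Girsanov's theorem with stopping shows that $\|\rho_s^{N,T}-\rho_s^{\rm lin}[X^T]\|_1\to0$ as $s\to0$. Since $\|\rho_s^{\rm lin}[X]\|_p=e^{(p-1)\|X\|^2/s}$, Eq. (7) and Fatou's lemma give

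$$\|\rho_z^{N,T}\|_q\le\exp\big((q-1)\|X^T\|^2/z\big).\tag{8}$$

For $\gamma\neq0$, the first-order term $\int_s^z\mathcal G_{H_r}v_0\,dr$ has squared norm of order $\log N$, which is the area of the region $|kl|\lesssim1$. This is the cross-phase divergence, and it is our reason for discarding the common phase.

Call $f$ *neutral* if $f(e^{i\vartheta}v)=f(v)$ for all $\vartheta$. Let $P_z^{N,T}$ and $P_z^{\rm lin}$ be the averages of $\rho_z^{N,T}$ and $\rho_z^{\rm lin}[X]$ over $\vartheta$. Thus $P_L^{N,T}$ is the conditional probability density of the normalized output when the carrier phase is unknown.

**Theorem.** Fix $\gamma\in\mathbb R$ and $L>0$, and let $N\to\infty$ subject to (3). The following limits exist and are independent of $\alpha$ and of the sequence $(N,T)$.

(a) For every pulse $X$ and $0<z\le L$, the densities $P_z^{N,T}$ converge to a probability density $P_z$ in $L^q(\mu)$ for all finite $q\ge1$. For large $N$,
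$$\|P_z^{N,T}-P_z\|_1\le C(\log N)^{-3/50},\qquad \|P_z-P_z^{\rm lin}\|_1\le Cz^{1/15}.$$

(b) For $0<s\le z\le L$, the operators $U^{N,T}(z,s)$ converge strongly on neutral functions in $L^2(\mu)$ to Markov operators $U(z,s)$. They satisfy $U(z,r)U(r,s)=U(z,s)$ and $P_z=U(z,s)P_s$. The joint law of any finite family of bounded neutral observables, taken at positive distances, converges.

(c) Let $f$ be a neutral polynomial in finitely many $\langle\varphi_j,v\rangle$ and their conjugates, with Schwartz functions $\varphi_j$. Fix $0<s<L$, $J\ge1$ and $\delta>0$. As $h\to0$,
$$\Big\|U(s+h,s)f-\sum_{j<J}I_j(s+h,s)f\Big\|=O(h^{J/2-\delta}),$$
where the $I_j$ are computed with $N=T=h^{-10^5J}$. If $\gamma\ne0$, then $U$ differs from the evolution of the linear channel.

(d) Let $X$ be random in a finite-dimensional space of pulses, with $\mathbb E\|X\|^2<\infty$. The mutual information of the channel $P_L^{N,T}$ converges to that of $P_L$, which is finite.

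The second bound in (a) is the initial condition. In particular, pulses that differ by more than a constant phase can be distinguished with vanishing error as $L\to0$. Part (c) specifies the sense in which the limit solves (6).

## III. Passage to the limit in the conditional probability and the mutual information

Constants may depend on $\gamma,L,\alpha$ and on fixed functions and exponents, but never on $N,T$. We take $N$ large and put $\varepsilon=10^{-5}$.

Fix Schwartz functions $\varphi_1,\dots,\varphi_d$. For $f=\phi(\langle\varphi_1,v\rangle,\dots,\langle\varphi_d,v\rangle)$ with smooth $\phi$, let $|||f|||=\|f\|_4+\|\nabla\phi\|_4$, with $\nabla\phi$ evaluated at the same arguments.

**Proposition 1.** If such an $f$ is neutral, $N\le N'\le N^2$ and $1/\log N\le s\le z\le L$, then
$$\|U^{N,T}(z,s)f-U^{N',T'}(z,s)f\|\le CN^{-\varepsilon}|||f|||.$$

**Proposition 2.** If $X$ is a pulse and $z\le2(\log N)^{-9/10}$, then $\|\rho_z^{N,T}-\rho_z^{\rm lin}[X^T]\|_1\le Cz^{1/15}$.

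*Proof of (a).* Put $s=(\log N)^{-9/10}$. The function $f=P_s^{\rm lin}$ satisfies $|||f|||\le e^{C/s}=N^{o(1)}$. For $N\le N'\le N^2$, Proposition 2 places both regularized densities at distance $s$ within $Cs^{1/15}$ of $f$ in $L^1$. Proposition 1 and contraction in $L^1$ give

$$\|P_z^{N,T}-P_z^{N',T'}\|_1\le Cs^{1/15}=C(\log N)^{-3/50},\qquad s\le z\le L.$$

These bounds are summable along $N,N^2,N^4,\dots$, so the same estimate holds for all $N'\ge N$. This proves convergence in $L^1$ and the rate. Interpolation with (8) gives convergence in $L^q$. For small $z$, choosing $N$ with $s=z$ gives the second bound. For other $z$ that bound is trivial.

*Proof of (b).* The same summation extends Proposition 1 to all $N'\ge N$. Neutral polynomials are dense among neutral functions, and the operators are contractions, so they converge strongly. Positivity, normalization and the composition laws pass to the limit. So do the joint moments

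$$\mathbb E\prod_{i=1}^jf_i(V_{z_i})=\int f_j\,U^{N,T}(z_j,z_{j-1})\big[f_{j-1}\cdots U^{N,T}(z_2,z_1)[f_1P_{z_1}^{N,T}]\big]d\mu.$$

*Proof of (c).* For the stated $N$ we have $\|Uf-U^{N,T}f\|\le Ch^J$. Lemma 3 below gives the expansion.

Now take $f=|\langle\varphi,v\rangle|^2$ with a nonzero pulse $\varphi$, which we may replace by $\varphi^T=\sum\varphi_\omega e_\omega$. Consider the monomials $:\!v_{\omega+k}\bar v_{\omega+k+l}v_{\omega+l}\bar v_{\omega'}\!:$ with $\omega,\omega'\in\operatorname{supp}\hat\varphi$ and $k,l\in[h^{-1/2}/2,h^{-1/2}]$. In $I_1f$ they arise only from differentiating $\langle\varphi,v\rangle$. Since $|kl|h\le1$, their coefficients have modulus at least $c|\gamma|hT^{-1}|\varphi_\omega\varphi_{\omega'}|$.

There are at least $cT^2/h$ such pairs $(k,l)$. The degree-four part of $U(s+h,s)f$ therefore has norm at least $c|\gamma|h^{1/2}-Ch^{1-\delta}$, which is positive for small $h$ when $\delta<1/2$. The linear evolution does not raise the degree.

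*Proof of (d).* Write
$$I=\mathbb E_X\int P\log P\,d\mu-\int P_{out}\log P_{out}\,d\mu.$$
By (a), $P\log P$ converges in $L^1(\mu)$ for each $X$. Letting $q\to1$ in (8) gives $\int P\log P\,d\mu\le\|X^T\|^2/L\le C\|X\|^2$. By dominated convergence, $\mathbb E_X[P\log P]$ and $P_{out}$ both converge in $L^1(\mu)$. Convexity gives
$$-1/e\le P_{out}\log P_{out}\le\mathbb E_X[P\log P].$$
The middle term is thus uniformly integrable, and its integral converges. ∎

## IV. Conclusion

With nonzero dispersion, the NLSE with true white noise defines a channel on the whole time axis for pulses received up to a constant phase. Its conditional probability and mutual information are the limits of the regularized ones under (3), at any nonlinearity and noise level.

The construction is in law and does not assert pathwise uniqueness. It does not cover the limit $T\to\infty$ at fixed $W'$, or stationary inputs of infinite energy. Whether the large-SNR expansions of Refs. [3, 5] commute with this limit remains open.

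# Supplementary Materials

## S1. Expansion of the conditional probability

We now write $U$ for $U^{N,T}$. Let $\mathcal P_K$ be the closed space of polynomials of degree at most $K$, where $K\ge1$. Let $\Pi_K$ be the orthogonal projection onto it and $\Pi_K^\perp=1-\Pi_K$.

### A. Cancellation of the terms with zero charge

Put $a_\omega=\partial/\partial v_\omega$ and $b_\omega=\partial/\partial\bar v_\omega$. As multiplication operators, $v_\omega=a_\omega^\dagger+b_\omega$ and $\bar v_\omega=b_\omega^\dagger+a_\omega$. A Wick monomial acts as the normally ordered product of its factors, which we call *legs*.

Let $F=\sum c(\omega_1,\dots,\omega_j):\!v_{\omega_1}\cdots\bar v_{\omega_j}\!:$. For a set $S$ of legs, let $F_S$ be the term in which precisely the legs in $S$ annihilate. The *charge* $q(S)$ is the number of $\bar v$ legs in $S$ minus the number of $v$ legs in $S$.

By (5), $\mathcal G_F$ replaces one leg by its annihilating part, with factor $i$ for a $\bar v$ leg and $-i$ for a $v$ leg. Together with the Jacobi identity, this gives

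$$\mathcal G_F=i\sum_Sq(S)F_S,\qquad[\mathcal G_F,\mathcal G_{F'}]=\mathcal G_{\mathcal G_FF'}.\tag{S1}$$

Let $\|c\|_S$ be the norm of $c$ as a matrix from the indices in $S$ to the others. Since $\mathcal N\ge\sum(a_\omega^\dagger a_\omega+b_\omega^\dagger b_\omega)$, the Cauchy–Schwarz inequality gives

$$\|F_S\Pi_K\|\le C_jK^{j/2}\|c\|_S\le C_jK^{j/2}\|c\|_{\ell^2}.\tag{S2}$$

Call $F$ *balanced* if it has equally many legs of the two types and the signed sum of the frequencies is constant on the support of $c$. Group the frequency tuples into classes under a common shift of all frequencies, and put

$$\|F\|_*^2=\sum_{\text{classes}}\ \sup_{\text{class}}|c|^2.$$

**Lemma 1.** If $F$ is balanced and $q(S)\ne0$, then $\|c\|_S\le\|F\|_*$. Hence $\|\mathcal G_F\Pi_K\|\le C_jK^{j/2}\|F\|_*$.

*Proof.* The matrix is block diagonal, with blocks labelled by the signed sum of the frequencies in $S$. A nonzero common shift changes this sum because $q(S)\neq0$. Each block thus contains at most one tuple from each class, so its Hilbert–Schmidt norm is at most $\|F\|_*$. The terms with $q(S)=0$ are absent from (S1). ∎

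The lemma also defines $\mathcal G_F$ for infinite sums, as a strong limit on each $\mathcal P_K$. For real balanced $F$ this operator is skew-symmetric.

### B. The first two orders

For every unit interval $\mathcal I$,

$$T^{-2}\,\#\{(k,l):|k|,|l|\le4N,\ kl\in\mathcal I\}\le C\big(\log(NT)+N/T\big)\le C\log N.\tag{S3}$$

Indeed, each $l\ne0$ admits at most $1+T/|l|$ values of $k$, and $l=0$ admits $O(NT)$.

A *vertex* is a polynomial

$$F_r=\frac{w(r)}T\sum c_0(\omega,k,l)e^{-iklr}:\!v_{\omega+k}\bar v_{\omega+k+l}v_{\omega+l}\bar v_\omega\!:$$

in the band, with $w$ monotone and $|c_0|\le1$. Let $\nu\ge1$ bound the left side of (S3) when only the pairs $(k,l)$ occurring in $F$ are counted. The *strength* of the vertex is $\sigma=\nu^{1/2}\sup|w|$. Put $h=z-s\le1$ and $\Delta(m)=(h^{-1}+|m|)^{-1}$.

**Lemma 2.** Let $D\ge0$. If $F$ contains only terms with $|kl|\ge D$, then
$$\Big\|\int_s^zF_r\,dr\Big\|_*\le C\sigma\Delta(D)^{1/2}.$$
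If at least one of two vertices $F,F'$ has this property, then
$$\iint_{s<r'<r<z}\mathcal G_{F_r}F'_{r'}\,dr'dr=F_6+F_4+F_2,$$
where $F_j$ is balanced of degree $j$ and
$$\|F_6\|_*+\|F_4\|_*\le C\sigma\sigma'h^{1/2}\Delta(D)^{1/5},\qquad\|F_2\|_*\le C\sup|w|\sup|w'|\,h\log^2N.$$
These bounds hold separately for each way of contracting the legs.

*Proof.* Normalize $\sup|w|=\sup|w'|=1$. The first bound follows from $|\int_s^zwe^{-imr}dr|\le C\Delta(m)$ by summing over unit intervals of $m=kl$.

Let $A(m,m')=\iint w(r)w'(r')e^{-imr-im'r'}dr'dr$ and $m_*=\max(|m|,|m'|)$. If $m_*\le1/h$, use $|A|\le h^2$. Otherwise integrate by parts in the variable with the larger frequency. In both cases
$$|A|\le CA_0,\qquad A_0=\Delta(m_*)\big[\Delta(m)+\Delta(m')+\Delta(m+m')\big].$$
The function $A_0$ varies by a bounded factor on unit squares. Integrating first in the smaller frequency gives
$$\iint_{m_*\ge D}(1+m_*)^{3/5}A_0^2\,dm\,dm'\le Ch\,\Delta(D)^{2/5}.\tag{S4}$$

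By (S1), $\mathcal G_FF'$ contracts a set of legs of nonzero charge with legs of $F'$. There are three cases.

*One leg.* The class of the six remaining frequencies is labelled by $(k,l,k',l')$, and the coefficient is at most $CT^{-2}A_0(kl,k'l')$. Thus (S4) bounds $F_6$.

*Two legs of the same type.* Let $y$ be the difference of the contracted frequencies. Let $p,p'$ be the differences within the two remaining pairs. The class is labelled by $(p,p')$, and
$$4m=\pm(p^2-y^2),\qquad4m'=\pm(p'^2-y^2).$$
Since $|p^2-y^2|\ge(|p|-|y|)^2$, we have $T^{-1}\sum_y(1+|m|)^{-3/5}\le C$. By Cauchy–Schwarz,
$$\|F_4\|_*^2\le CT^{-3}\sum_{p,p',y}(1+|m|)^{3/5}A_0^2.$$
At most $C\nu T^2$ pairs $(p,y)$ put $m$ in a given unit interval. For each, at most $CT$ values of $p'$ do the same for $m'$. Again (S4) applies.

*Three legs.* The two vertices have the same four frequencies, and $m'=-m$. So $F_2=\sum\Sigma_\omega:\!|v_\omega|^2\!:$, where $\Sigma_\omega$ is a sum over $(k,l)$ of terms bounded by $CT^{-2}h/(1+|kl|)$. Use (S3). ∎

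### C. Higher orders

From here to the end of Sec. S2, all distances lie in $[1/\log N,L]$.

**Lemma 3.** Fix small $\delta,c>0$. Let $K\le N$, $h=z-s\le1$ and $\lambda=K^2N^\delta h^{1/2}$. Then $\|I_j(z,s)\Pi_K\|\le C_j\lambda^j$. If $\lambda\le N^{-c}$, then
$$\Big\|\Big(U(z,s)-\sum_{j<J}I_j(z,s)\Big)\Pi_K\Big\|\le C_J\lambda^J.$$

*Proof.* Lemmas 1 and 2 with $D=0$, and the bound $\|H_r\|_*\le CN$, give
$$\Big\|\int_s^z\mathcal L_r\,dr\,\Pi_K\Big\|\le CK^2\min(h^{1/2}\log N,\,Nh)\le CK^2N^\delta h^a,\qquad a=\tfrac12+\tfrac\delta4.$$
Young's inequality [17] states that, for Hölder seminorms of order $a>1/2$,
$$\Big\|\int_s^zd\Xi_r\,(x_r-x_s)\Big\|\le C_a\,|\Xi|_{C^a}|x|_{C^a}h^{2a}.$$
Each factor $\mathcal L$ raises the degree by at most two. By induction, $r\mapsto I_j(r,s)\Pi_K$ has Hölder seminorm at most $C_jK^2N^\delta\lambda^{j-1}$ for $j\ge1$. This proves the first bound.

The remainder after order $J'$ is $\int_s^zU(z,r)\mathcal L_rI_{J'}(r,s)\,dr$. On $\mathcal P_K$ its norm is at most $CN^3\lambda^{J'}$. Choose $J'\ge J+3/c$. ∎

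### D. Suppression of high degrees by the noise

Choose $n$ with $N^{\varepsilon/2}\le n\le N^\varepsilon$. Through Sec. S2 we fix
$$\tau=n^{-1},\quad\theta=n^{-4},\quad K=\lceil n^9\rceil,\quad h=n^{-120},\quad D=n^{800},\quad B=D^{10}.\tag{S5}$$
Note that $D^{23}\le N^{1/5}$. The next lemma controls the degree over distances $\tau$, which are much too long for Lemma 3 at degree $K$.

**Lemma 4.** If $f$ depends only on the band, $|f|\le1$ and $z-s\le\tau$, then
$$\|\Pi_{K-4}^\perp U(z,s)e^{-\theta\mathcal N}f\|\le CN^{-4}.$$

*Proof. Step 1: the flow is almost polynomial.* Write $U(z,s)f(v)=\mathbb Ef(\Phi_s)$. Here $\Phi_r$ is the diffusion with generator $\mathcal L_r$, run backward from $\Phi_z=v$. If $v$ has law $\mu$, so does every $\Phi_r$.

Fix $a>0$. For $p\in\mathcal P_d$ with $d$ fixed and $\|p\|=1$, and for $s'\in[s,z]$, put $p_r=\sum_{j\le J}I_j(r,s')p$. Use Lemma 3 with $\delta=\varepsilon/8$. For some $J$ depending only on $a$, it gives $\|p_r\|\le C$ and $\|\partial_rp_r-\mathcal L_rp_r\|\le CN^{-a}$. Itô's formula then yields
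$$p(\Phi_{s'})=p_z(v)+\int_{s'}^zr^{-1/2}\,\nabla p_r(\Phi_r)\cdot d\eta_r+O_{L^2}(N^{-a}),$$
where the integral runs backward in $r$. The components of $\nabla p_r$ lie in $\mathcal P_{d+2J}$, and their squared norms sum to $\|\mathcal N^{1/2}p_r\|^2\le C$.

Let $x_i(d)$ be the supremum over $p,s'$ of $\|\Pi_{d+2Ji}^\perp p(\Phi_{s'})\|$. The projection acts on $v$, and the norm includes the noise. The projection commutes with the stochastic integral, so
$$x_0(d)\le1,\qquad x_{i+1}(d)\le C_d\big[(\tau\log N)^{1/2}x_i(d+2J)+N^{-a}\big].$$
Thus $x_i(1)\le CN^{-a}$ for a fixed large $i$. There are at most $N^{\alpha+1}$ coordinates. Taking $a$ large, we obtain a vector $\Psi$ of polynomials in $v$, of fixed degree $d_0$ and with noise-dependent coefficients, such that
$$\mathbb E|\Phi_s-\Psi|^2\le N^{-100}.$$

*Step 2: composition.* Put $g=e^{-\theta\mathcal N}f$, $K_0=\lceil\theta^{-1}\log^2N\rceil$ and $p=\Pi_{K_0}g$. Then $|g|\le1$, and $\|g-p\|$ is negligible. The tensor of $j$th derivatives of $p$ has mean squared Hilbert–Schmidt norm at most $(2K_0)^j$. Taylor's formula gives
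$$\mathbb E\sup_{|y|\le N^{-30}}|p(\Phi_s+y)-p(\Phi_s)|\le\sum_{j\ge1}\frac{(\sqrt{2K_0}\,N^{-30})^j}{j!}\le N^{-29}.$$
Hence $F=g(\Phi_s)$ and $R=p(\Psi)$ satisfy $\mathbb P(|F-R|>N^{-10})\le CN^{-10}$. For fixed noise, $|F|\le1$ and $R$ is a polynomial in $v$ of degree at most $d_1=d_0K_0$.

*Step 3: rotation.* Fix the noise. Let $v_\vartheta=v\cos\vartheta+v'\sin\vartheta$, with $v'$ an independent copy of $v$. Let $F^{(j)}$ be the Wick component of $F$ of degree $j$. By Mehler's formula [15],
$$\mathbb E\,\overline{F(v_\vartheta)}F(v_{\vartheta'})=\sum_j\|F^{(j)}\|^2\cos^j(\vartheta-\vartheta').$$
The mean energy of $\vartheta\mapsto F(v_\vartheta)$ in harmonics beyond $d_1$ is therefore $\sum_j\|F^{(j)}\|^2\,\mathbb P(|S_j|>d_1)$, where $S_j$ is a simple random walk. This probability is at least $1/2$ for $j\ge4(d_1+1)^2$, and so for all $j>K-4$.

Let $m$ be the fraction of angles at which $|F-R|>N^{-10}$. Since $R(v_\vartheta)$ is a trigonometric polynomial of degree at most $d_1$,
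$$\sup|R|^2\le(2d_1+1)\int|R|^2\frac{d\vartheta}{2\pi}\le(2d_1+1)\big(4+m\sup|R|^2\big).$$
If $m\le1/(4d_1+2)$, then $\sup|R|^2\le Cd_1$. The energy beyond $d_1$ is then at most $\int|F-R|^2d\vartheta/2\pi\le N^{-20}+Cd_1m$. For larger $m$ the same bound holds because $|F|\le1$.

Averaging gives $\mathbb E\|\Pi_{K-4}^\perp F\|^2\le Cd_1N^{-10}\le CN^{-9}$. Finally, $U(z,s)g$ is the average of $F$ over the noise. ∎

## S2. Removal of the cutoffs

Fix an even smooth function $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$.

### A. Elimination of the terms with large phase mismatch

Let $H^D$ be $H$ with the extra factor $\chi(kl/D)$. Let $U^D$ be the contractive evolution on $\mathcal P_K$ generated by $-\mathcal N/2r-\Pi_K\mathcal G_{H_r^D}$.

**Lemma 5.** If $z-s\le h$, there is a real $\Sigma=\sum_{|\omega|\le N}\Sigma_\omega:\!|v_\omega|^2\!:$ such that
$$\big\|\big(U(z,s)-U^D(z,s)e^{\mathcal G_\Sigma}\big)\Pi_{K-4}\big\|\le Chn^{-2}.$$
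Moreover $|\Sigma_\omega|\le Ch\log^2N$ for all $\omega$, and $|\Sigma_\omega-\Sigma_0|\le C(1+|\omega|)N^{-1}\log N$ for $|\omega|\le N/2$.

*Proof.* The proof of Lemma 3 also applies to $U^D$. Take $\delta=\varepsilon/2$. Both evolutions equal their second-order expansions up to $C(K^2nh^{1/2})^3\le Chn^{-3}$. On $\mathcal P_{K-4}$, the projection $\Pi_K$ does not affect these expansions. We have
$$\iint_{r'<r}\mathcal G_{H_r}\mathcal G_{H_{r'}}=\frac12\Big(\int\mathcal G_{H_r}\Big)^2+\frac12\iint_{r'<r}[\mathcal G_{H_r},\mathcal G_{H_{r'}}].\tag{S6}$$

Every term in the difference of the expansions contains the vertex $H-H^D$, supported in $|kl|\ge D$. The first bound of Lemma 2 handles the first-order term, the squares and the terms containing $\mathcal N$. The second handles the commutators. By Lemma 1 the difference equals
$$\mathcal G_\Sigma+O(K^4D^{-1/5}\log^2N)=\mathcal G_\Sigma+O(hn^{-3}),$$
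where $2\Sigma$ collects the terms $F_2$. As $\|\mathcal G_\Sigma\Pi_K\|\le CKh\log^2N$, replacing $U^D+\mathcal G_\Sigma$ by $U^De^{\mathcal G_\Sigma}$ costs at most $Chn^{-2}$.

The coefficient $\Sigma_\omega$ is the sum of a fixed function of $kl$, bounded by $CT^{-2}/(1+|kl|)$, over the region $|\omega+k|,|\omega+l|,|\omega+k+l|\le N$. The regions for $\omega$ and for $0$ differ only where one of $|k|$, $|l|$, $|k+l|$ is within $|\omega|$ of $N$. There $\max(|k|,|l|)\ge N/4$. Each lattice line along these strips therefore contributes at most $CT^{-1}(N^{-1}\log N+T^{-1})$. There are at most $C(1+|\omega|)T$ such lines. ∎

### B. Cancellation of the cross-phase divergence

Let $f$ be as in Proposition 1, with $|||f|||=1$. Let $f_0$ be its conditional expectation on the modes $|\omega|\le B$. The $\varphi_j$ lie within negligible distance of the span of these modes. By the Gaussian Poincaré inequality, $\|f-f_0\|$ is negligible.

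Fix points $s=z_0<z_1<\dots$ in $[s,z]$. A *smoothed* solution is one to which $e^{-\theta\mathcal N}$ is applied at each $z_j$.

We now use all lattice frequencies, with no band restriction. For $B'\in\{B,2N\}$ define
$$F_r^{B'}=\frac1T\sum_{\omega,k,l}c_r^{B'}(k,l):\!v_{\omega+k}\bar v_{\omega+k+l}v_{\omega+l}\bar v_\omega\!:,\qquad
c_r^{B'}=\frac{\gamma r}2e^{-iklr}\chi\Big(\frac{kl}D\Big)\chi\Big(\frac k{B'}\Big)\chi\Big(\frac l{B'}\Big).$$
By (S3), the kernel is supported on at most $CT^2D\log N$ pairs $(k,l)$. Thus
$$\|\mathcal G_{F_r^{B'}}\Pi_K\|\le CK^2(D\log N)^{1/2}\le D.\tag{S7}$$
Let $u$ and $u'$ be the smoothed solutions with generator $-\mathcal N/2r-\Pi_K\mathcal G_{F_r^{B'}}$ and initial value $\Pi_Kf_0$, for $B'=B$ and $B'=2N$ respectively. They are neutral and have norm at most one.

**Lemma 6.** $\|u_r-u'_r\|\le CD^{-3}$ for all $r\in[s,z]$.

*Proof. Step 1: local neutrality.* For a lattice frequency $\kappa$ and $|y|\le T/2$, put
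$$\mathcal J_{\kappa,y}=\sum_\omega e^{iy\omega}:\!v_{\omega+\kappa}\bar v_\omega\!:,\qquad
\mathcal R_{\kappa,y}=\mathcal G_{\mathcal J_{\kappa,y}}=i\sum_\omega e^{iy\omega}\big(a_{\omega+\kappa}^\dagger a_\omega-b_\omega^\dagger b_{\omega+\kappa}\big).$$
These operators preserve degree, and $\mathcal R_{0,0}$ annihilates neutral functions of the modes. Define
$$[g]=\sup_{(\kappa,y)\ne0}\frac{\|\mathcal R_{\kappa,y}g\|}{|\kappa|+|y|}.$$

On $\langle\varphi,v\rangle$ and its conjugate, $\mathcal R_{\kappa,y}$ acts, up to a factor $\pm i$, by modulating $\varphi$ by $\pm\kappa$ and translating it periodically by $\pm y$. The projections $\varphi$ of the $\varphi_j$ onto the modes $|\omega|\le B$ satisfy $\|t\varphi\|+\|\partial_t\varphi\|\le C$ on the period. The chain rule for $(\mathcal R_{\kappa,y}-\mathcal R_{0,0})f_0$ and Hölder's inequality give $[f_0]\le C$.

*Step 2: propagation.* The monomial in $F^{B'}$ is symmetric in $k,l$. We may therefore replace its kernel by
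$$c=c_r^{B'}\big[\chi(k/\sqrt{2D})+1-\chi(l/\sqrt{2D})\big].$$
This kernel is supported in $|k|\le3\sqrt D$, and $|\partial_lc|\le C\sqrt D$.

Apply $\mathcal R_{\kappa,y}$ to the four legs of $F^{B'}$. The coefficient of $:\!v_{\omega+k}\bar v_{\omega+k+l-\kappa}v_{\omega+l}\bar v_\omega\!:$ in the result is
$$\frac{ie^{iy\omega}}T\Big\{\big[e^{iy(k-\kappa)}c(k-\kappa,l)-c(k-\kappa,l-\kappa)\big]-e^{iy(l-\kappa)}\big[e^{iyk}c(k,l)-c(k,l-\kappa)\big]\Big\}.$$
Each square bracket is at most $C\sqrt D(|\kappa|+|y|)$ and is supported on at most $CT^2D\log N$ pairs. By (S1) and Lemma 1,
$$\|[\mathcal R_{\kappa,y},\mathcal G_{F^{B'}}]\Pi_K\|\le CK^2D\sqrt{\log N}\,(|\kappa|+|y|).$$
Since $\mathcal R_{\kappa,y}$ commutes with $\mathcal N$ and $\Pi_K$, Duhamel's formula gives
$$[u_r],\ [u'_r]\le D^2.\tag{S8}$$

*Step 3: comparison.* Let $F=F^{2N}-F^B$. In the representation of Step 2, its kernel is
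$$d(k,l)=\gamma re^{-iklr}\chi(kl/D)\big[\chi(l/2N)-\chi(l/B)\big].$$
It is supported in $|k|\le2D/B$, and $|\partial_ld|\le CD/B$. Split $\mathcal G_F=\mathcal G^++\mathcal G^0-(\mathcal G^+)^*$ according to the change of degree.

In $\mathcal G^0$, two legs of the same type annihilate. Every row and column of the corresponding matrix has at most $CTD/B$ nonzero entries, each at most $C/T$. Schur's test and (S2) give $\|\mathcal G^0\Pi_K\|\le CK^2D/B$.

For $\mathcal G^+$, write $d(k,l)=\int_{|y|\le T/2}\hat d(k,y)e^{-iyl}dy$. Then
$$F=\frac1T\sum_k\int\hat d\,:\!\mathcal J_{k,y}\overline{\mathcal J_{k,y}}\!:dy,\qquad\overline{\mathcal J_{k,y}}=e^{iyk}\mathcal J_{-k,-y}.$$
Hence $\mathcal G^+g$ is a sum of two expressions of the form
$$\frac1T\sum_{k,\omega}a_{\omega+k}^\dagger b_\omega^\dagger\int e^{iy\omega}g_{k,y}\,dy,\qquad\|g_{k,y}\|=|\hat d(\pm(k,y))|\,\|\mathcal R_{-k,-y}g\|.$$
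For $g\in\mathcal P_K$, Parseval's identity bounds the squared norm of each by $CK^2T^{-1}\sum_k\int\|g_{k,y}\|^2dy$. Let $\nabla_l$ be the lattice difference quotient. A second use of Parseval gives
$$\|\mathcal G^+g\|^2\le CK^2[g]^2\,T^{-2}\sum_{k,l}\big(k^2|d|^2+|\nabla_ld|^2\big)\le CK^2[g]^2D^3B^{-2}\log N.$$

By skew-symmetry and (S8),
$$\tfrac12\partial_r\|u-u'\|^2\le|\langle u',\mathcal G_Fu\rangle|\le\|\mathcal G^+u\|+\|\mathcal G^+u'\|+\|\mathcal G^0u\|\le CD^4/B=CD^{-6}.$$
Smoothing does not increase the difference. ∎

### C. Independence of the bandwidth and the period

**Lemma 7.** Up to negligible errors, $u_r$ equals each of the following:

(i) a neutral element of $\mathcal P_K$ depending only on the modes $|\omega|\le D^{13}$;

(ii) a function determined by $f$, $n$, $r$ and the points $z_j$, and otherwise independent of $N,T$.

*Proof.* Expand $u$ in powers of $\Pi_K\mathcal G_{F^B}$, with damping factors $e^{-c\mathcal N}$ between them. By (S7), the $j$th term has norm at most $(LD)^j/j!$. The terms with $j>D^2$ are negligible.

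By (S1), each factor annihilates at least one leg, and its four frequencies lie within $4B$ of each other. It thus enlarges the frequency range by at most $4B$. This proves (i).

For (ii), write $c^B(k,l)=\iint\tilde c(x,y)e^{-i(ky+lx)}dx\,dy$. With $v$ extended periodically,
$$F^B=\iint\tilde c(x,y)\int_{-T/2}^{T/2}:\!v(t+x)\bar v(t+x+y)v(t+y)\bar v(t)\!:dt\,dx\,dy.$$
The $*$-norm of such an expression is the $L^2$ norm of the periodization of $\tilde c$. Derivatives of $c^B$ of order $j$ are $O(B^j)$, so
$$|\tilde c(x,y)|\le C_jB^2\big(B/(|x|+|y|)\big)^j.$$
Multiplying $\tilde c$ by $\chi(x/B^2)\chi(y/B^2)$ therefore changes $F^B$ negligibly and keeps it real. We may also replace $f_0$ by the conditional expectation of $f$ on the field in $[-B,B]$. By Duhamel's formula, both changes have a negligible effect on $u$.

Each factor in the new expansion enlarges the time range by at most $4B^2$. The first $D^2$ terms stay in $|t|\le D^{23}<T/4$. They never meet the ends of the period, so they are given by the same integrals for every $T$. ∎

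*Proof of Proposition 1.* Take $n=N^\varepsilon$, which is admissible for both regularizations. For each of them let $f_r=U(r,s)f_0$.

Divide $[s,z]$ into intervals of length $\tau/2$ and a shorter remainder. Put $z_0=s$. In each full interval choose $z_j$ where $\|\mathcal N^{1/2}f_r\|^2$, summed over both regularizations, does not exceed its mean. All gaps are at most $\tau$.

We treat the two regularizations in the same way. Let $\tilde f$ be the smoothed solution of (6) starting from $f_0$. Telescoping, Cauchy–Schwarz and (7) give
$$\|f_z-\tilde f_z\|\le\sqrt\theta\sum_j\|\mathcal N^{1/2}f_{z_j}\|\le C\sqrt\theta/\tau=C/n.\tag{S9}$$
The part of $f_0$ where $|f_0|>N$ has norm at most $1/N$. Applying Lemma 4 to the other part shows that $\|\Pi_{K-4}^\perp\tilde f_r\|\le C/N$ at all times after the first smoothing.

Let $u^D$ be the smoothed $U^D$-solution starting from $\Pi_Kf_0$. Let $E$ be the conditional expectation on the band. Normal ordering gives $E\mathcal G_{F^{2N}}E=\mathcal G_{H^D}E$. By Lemmas 6 and 7(i), $\|(1-E)u'\|\le CD^{-3}$. By (S7), $Eu'$ thus solves the equation for $u^D$ with error $CD^{-2}$. Consequently
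$$\|u_r^D-u_r\|\le CD^{-2}.\tag{S10}$$

Refine the partition into $O(1/h)$ steps of length at most $h$. For one step $[r,r']$, take $\Sigma$ from Lemma 5. On neutral functions of the band we may replace $\Sigma_\omega$ by $\Sigma_\omega-\Sigma_0$. Lemma 7(i) and (S10) then give
$$\|\mathcal G_\Sigma u_r^D\|\le CKD^{13}N^{-1}\log N+CKhD^{-2}\log^2N\le Chn^{-2}.$$
Lemma 5 now yields
$$\tilde f_{r'}-u_{r'}^D=U^De^{\mathcal G_\Sigma}\big(\Pi_{K-4}\tilde f_r-u_r^D\big)+O(hn^{-2}).$$
The operator $U^De^{\mathcal G_\Sigma}$ is a contraction. Each step therefore increases $\|\tilde f-u^D\|$ by at most $Chn^{-2}$, and the total is $O(n^{-2})$.

Together with (S9) and (S10), this places $U(z,s)f$ within $C/n$ of the function in Lemma 7(ii). That function is the same for both regularizations. ∎

## S3. The initial section of the channel

We prove Proposition 2, working only with the modes in the band. The letters $K$ and $h$ are free again. Fix $z_*\le2(\log N)^{-9/10}$.

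By the observation preceding (8), we may start at $s_0=2^{-j}z_*$ with exactly the linear density, provided our bound is uniform in $j$. The process $V'_r=V_r-X^T/\sqrt r$ then starts with law $\mu$. Its generator is $-\mathcal N/2r+\mathcal G_{\tilde H_r}$, where $\tilde H_r(v)=H_r(v+X^T/\sqrt r)$. We must show that its law at $z_*$ is close to $\mu$.

### A. Reduction to a bounded functional

The vector field $\mathcal G_{\tilde H}$ has divergence $-\mathcal G_{\tilde H}\mathcal E$ relative to $\mu$. Put
$$Z_z=\exp\Big(-\int_{s_0}^z(\mathcal G_{\tilde H_r}\mathcal E)(V'_r)\,dr\Big).$$
Then
$$\mathbb E\,Z_zf(V'_z)\le\int f\,d\mu\qquad(f\ge0).\tag{S11}$$
To see this, take $f$ smooth and compactly supported, and kill the process outside a large ball. The Feynman–Kac solution $w_r\ge0$ with $w_z=f$ vanishes on the boundary. Its drift and potential terms combine into a divergence. So $\partial_r\int w_r\,d\mu=(2r)^{-1}\int\mathcal Nw_r\,d\mu\ge0$, with integrals over the ball. Now let the ball grow.

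Define $\ell_z(p)=\mathbb E\,Z_z^{1/2}p(V'_z)$. By (S11), $|\ell_z(p)|\le\|p\|$. For polynomials $p$, Itô's formula gives
$$\partial_z\ell_z(p)=\ell_z\big((-\mathcal N/2z+\mathcal A_{\tilde H_z})p\big),\qquad
\mathcal A_F=\mathcal G_F-\tfrac12(\mathcal G_F\mathcal E)=e^{\mathcal E/2}\mathcal G_Fe^{-\mathcal E/2}.$$
The stochastic integral is square integrable by (S11).

We will prove
$$1-\ell_{z_*}(1)\le Cz_*^{5/36}.\tag{S12}$$
Since $\mathbb EZ\le1$, this gives $\mathbb E(Z^{1/2}-1)^2\le Cz_*^{5/36}$, and hence $\mathbb E|Z-1|\le Cz_*^{5/72}$. By (S11), $\mathbb Ef(V'_{z_*})\le\int f\,d\mu+Cz_*^{5/72}$ for all $0\le f\le1$. Since $5/72>1/15$, Proposition 2 follows.

### B. Bounds for the shifted vertices

Work on an interval $[b/2,b]\subset[s_0,z_*]$, so that $\log N\le Cb^{-10/9}$. Expand $\tilde H$ by replacing legs with $X^T/\sqrt r$, and write $\tilde H=H'+H''$.

The part $H'$ contains the terms with no replaced leg, one replaced leg, or two replaced legs of the same type. Their weights are constant multiples of $r$, $r^{1/2}$ and $1$. In the last case $|k-l|$ or $|k+l|$ is bounded, so $\nu\le C$. All strengths are therefore at most $C(1+b\log N)^{1/2}\le Cb^{-1/18}$.

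The part $H''$ contains three kinds of terms:

- a constant;
- a linear term with kernel norm $O(b^{-1/2})$;
- a neutral quadratic term with bounded operator norm.

The last two bounds hold because the freely dispersed pulse is bounded in $L^2$, and is bounded pointwise by $T^{-1}\sum|\hat X(\omega)|\le C$. Thus $\mathcal B_r=-\mathcal N/2r+\mathcal A_{H''_r}$ satisfies
$$\|\mathcal B_r\Pi_K\|\le CK/b,\qquad\|\mathcal B_r1\|\le Cb^{-1/2}.$$

Put
$$\Gamma_{sz}=\int_s^z\mathcal A_{H'_r}\,dr,\qquad\Gamma^{(2)}_{sz}=\iint_{s<r'<r<z}\mathcal A_{H'_{r'}}\mathcal A_{H'_r}\,dr'dr.$$
They raise the degree by at most six. The operators $\mathcal A_F$ obey the commutator identity in (S1), so $\Gamma^{(2)}$ splits as in (S6). Its contractions are among those of Lemma 2, with some uncontracted legs replaced by $X^T$.

If no leg is replaced, $\mathcal A_F=\mathcal G_F$ and Lemma 1 applies. Replacing $j\ge1$ legs gives a kernel of $\ell^2$ norm at most $\|F\|_*\|X^T\|^j$. Indeed, use Lemma 1 for the first leg and Cauchy–Schwarz for the others. Then (S2) bounds $\mathcal A_F$, because $\mathcal G_F\mathcal E$ is a multiple of $F$ for each such term.

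A triple contraction is nonconstant only if at most one leg is replaced, so the product of its weights is $O(b^{3/2})$. With $h=z-s$, the commutator part is thus bounded on $\mathcal P_K$ by $CK^3(b^{-1/9}h^{7/10}+b^{3/2}h\log^2N)$. Setting $\lambda=b^{5/36}$ and $\zeta=(h/b)^{7/20}$, we obtain
$$\|\Gamma_{sz}\Pi_K\|\le C\lambda K^2\zeta,\qquad\|\Gamma^{(2)}_{sz}\Pi_K\|\le C\lambda^2K^4\zeta^2.\tag{S13}$$

### C. Estimate of the remainder

Define
$$R_{sz}(p)=\ell_z(p)-\ell_s\big(p+\Gamma_{sz}p+\Gamma^{(2)}_{sz}p\big)-\int_s^z\ell_r(\mathcal B_rp)\,dr.$$
Let $x_K$ be the supremum of $|R_{sz}(p)|/\zeta^3$ over unit $p\in\mathcal P_K$ and $b/2\le s<z\le b$. For fixed $N,T,b$ the remainder is $O(K^4h^2)$. So $x_K$ is finite and grows at most polynomially in $K$.

For the midpoint $m$ of $[s,z]$,
$$(R_{sz}-R_{sm}-R_{mz})(p)=(\ell_m-\ell_s-\ell_s\Gamma_{sm})(\Gamma_{mz}p)+(\ell_m-\ell_s)(\Gamma^{(2)}_{mz}p).$$
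Put $x=x_{K+6}$. On $\mathcal P_{K+6}$, the bound $\|\ell_r\|\le1$ and (S13) give
$$\|\ell_m-\ell_s\|\le\min\big(2,\ CK^4\zeta+x\zeta^3\big)\le C\big(K^4+x^{1/3}\big)\zeta,$$
$$\|\ell_m-\ell_s-\ell_s\Gamma_{sm}\|\le\min\big(CK^2,\ CK^4\zeta^2+x\zeta^3\big)\le C\big(K^4+Kx^{2/3}\big)\zeta^2.$$
Halving an interval multiplies $\zeta^3$ by $2^{-21/20}$. Therefore
$$x_K\le2^{-1/20}x_K+C\lambda K^8(1+x_{K+6})^{2/3}.\tag{S14}$$

It follows that $\log(1+x_K)\le\log(CK^8)+\frac23\log(1+x_{K+6})$. Iterate this inequality. Polynomial growth makes the terminal term tend to zero, so $x_7\le C$ uniformly in $N,T,b,s_0$. Then (S14) gives $x_1\le C\lambda$.

Taking $p=1$, we find
$$|\ell_b(1)-\ell_{b/2}(1)|\le C\lambda+Cb^{1/2}\le Cb^{5/36}.$$
Sum over the dyadic intervals in $[s_0,z_*]$ and use $\ell_{s_0}(1)=1$. This proves (S12), and with it Proposition 2. ∎
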